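# THE CENTER-LIPSCHITZ CONSTANT CANNOT REPLACE THE LIPSCHITZ CONSTANT IN KANTOROVICH'S THEOREM FOR COMPLEX BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Newton's method for a holomorphic operator on a complex Banach space. The normalized derivative is assumed to be center-Lipschitz with constant $\ell_0$ on a domain containing the closed ball of radius $1/\ell_0$ about the starting point, and the first step has length at most $\eta$. The condition $2\ell_0\eta\le1$ then guarantees a solution. We show that it does not guarantee that Newton's method works. For every $\delta>0$ there is a polynomial map of some $\mathbb C^N$, suitably normed, which has $2\ell_0\eta<1$ and Lipschitz constant $\ell\le(1+\delta)\ell_0$, and for which the iteration breaks down after finitely many steps. On the other hand, $\ell_0\eta\le0.46$ gives quadratic convergence in every complex Banach space, with no assumption on $\ell$.

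*Mathematics Subject Classification*: 65J15, 65H10, 47J25, 46G20.

*Key words and phrases*: Newton's method, complex Banach space, holomorphic operator, Kantorovich theorem, center-Lipschitz condition, majorizing sequence.

## 1. Introduction

Let $F$ be a Fréchet-differentiable operator from an open subset $D$ of a Banach space $X$ into a Banach space $Y$. Our subject is the solution of

$$F(x)=0 \tag{1}$$

by Newton's method

$$F'(x_n)(x_{n+1}-x_n)=-F(x_n)\quad(n\ge0), \tag{2}$$

started at a point $x_0\in D$ where $F'(x_0)$ is invertible. Semilocal theorems for (2) are usually stated in terms of constants $\ell,\ell_0>0$ and $\eta\ge0$ such that

$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le\ell\|x-y\|\quad(x,y\in D), \tag{3}$$

$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le\ell_0\|x-x_0\|\quad(x\in D), \tag{4}$$

$$\|F'(x_0)^{-1}F(x_0)\|\le\eta. \tag{5}$$

We write $U(x,r)$ and $\overline U(x,r)$ for the open and closed balls.

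Kantorovich's criterion [8] is $2\ell\eta\le1$. Argyros [1, Theorem 1] uses both constants, through the sequence

$$t_0=0,\quad t_1=\eta,\quad t_{n+2}=t_{n+1}+\frac{\ell(t_{n+1}-t_n)^2}{2(1-\ell_0t_{n+1})}. \tag{6}$$

He proves convergence under (3)–(5) when $\ell_0t_n<1$ for all $n$ and

$$\overline U(x_0,1/\ell_0)\subseteq D. \tag{7}$$

Argyros and Hilout [3] later obtained the criterion

$$\Big(4\ell_0+\sqrt{\ell_0\ell}+\sqrt{\ell_0\ell+8\ell_0^2}\Big)\eta\le4. \tag{8}$$

There are also criteria in which $\ell$ does not appear. See Gutiérrez and Hernández [7], and Dubin [5], who requires $\ell_0\eta\le3-2\sqrt2=0.171\ldots$. The natural limit of all these results is

$$2\ell_0\eta\le1. \tag{9}$$

Under (4), (5), (7) and (9), equation (1) has a solution, and the modified Newton method, which keeps the derivative $F'(x_0)$, converges to it [2]. The function $\eta-x+\ell_0x^2/2$ shows that no criterion for (2) in terms of $\ell_0\eta$ can go beyond (9).

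Over the complex field, hypothesis (7) has a consequence that is not used in [1]. The operator $F$ is then holomorphic, so (4) and (7) already control $F''$ inside the ball. This suggests the following question.

*In a complex Banach space, do (4), (5), (7) and (9) imply that Newton's method converges?*

For $X=\mathbb C$ they do, by a short argument with the Schwarz–Pick lemma (Remark 2). We show that in general they do not. Let $h^*$ be the supremum of those $h$ for which (4), (5), (7) and $\ell_0\eta\le h$ imply, in all complex Banach spaces, that (2) is well defined and converges to a solution. Then

$$0.46\le h^*<1/2. \tag{10}$$

The strict upper bound is our main result (Theorem 1). The counterexample is a polynomial map in finitely many variables, with a norm constructed for the purpose, and $\ell/\ell_0$ can be taken as close to $1$ as we please. The difficulty is that the derivative of a holomorphic map cannot be adjusted near the iterates alone: every change must respect (4) on the whole complex ball.

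The lower bound is Theorem 2. For comparison, the majorant theorems of Zabrejko and Nguen [10] and Wang [9], applied with the Cauchy estimate for $F''$, give $h^*\ge1/e=0.367\ldots$. We know of no earlier treatment of the upper bound.

Replacing $F$ by $x\mapsto\ell_0F'(x_0)^{-1}F(x_0+x/\ell_0)$, and $\eta$ by $\ell_0\eta$, reduces the problem to $x_0=0$ and

$$F(x)=x-a-G(x),\quad \|a\|\le\eta,\quad G(0)=0,\quad \|G'(x)\|\le\|x\|\ \ (\|x\|\le1). \tag{11}$$

Equation (2) then reads

$$x_{n+1}=a+G(x_n)+G'(x_n)(x_{n+1}-x_n). \tag{12}$$

From now on $\{t_n\}$ denotes (6) with $\ell=\ell_0=1$, and $s_n=t_{n+1}-t_n$. For $0<\eta\le1/2$ this is Kantorovich's sequence, so $s_n>0$ and $t_n<1$. For $\eta=1/2$ we have $t_n=1-2^{-n}$ and $s_n=2^{-n-1}$.

## 2. Breakdown of Newton's method under condition (9)

We start from a quadratic system whose $n$th Newton step has length $s_n$ and points along the $n$th coordinate axis. Three further unknowns make one iterate $x_n$ slightly longer than $t_n$. A chain of quadratic equations then magnifies this excess until the derivative becomes singular.

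We first need two polynomials. Subscripts $u,v$ denote partial derivatives.

**LEMMA 1.** *There exist an integer $p\ge1$ and real polynomials $\varphi(u,v)$, $\psi(u,v)$, divisible by $u$ and without terms of degree less than $2$, with the following properties. Put $s=2^{-p-1}$ and $t=1-2s$. At all points*

$$(u,v)=\zeta\,(1-\lambda,\lambda),\qquad|\zeta|=1,\quad0\le\lambda\le1, \tag{13}$$

*we have*

$$|\varphi_u|^2\le\operatorname{Re}(\psi_u/\zeta),\qquad s\,|\varphi_v/u|^2\le\operatorname{Re}(\psi_v/u), \tag{14}$$

*where $\varphi_v/u$ and $\psi_v/u$ are read as polynomials. Moreover,*

$$\varphi(t,0)=0,\qquad\tfrac15\le s\varphi_v(t,0)\le\tfrac14,\qquad0\le\varphi(t,s)\le\psi(t,s)\le\tfrac1{100}. \tag{15}$$

*Proof.* Put $m=\lceil s^{-7/8}\rceil$, $k=2m$ and $\gamma=3s^{1/4}$. We take $p$ so large that $\gamma\le1$ and $4m+5\le1/s$.

On the closed unit disc, the function $P(u)=1/(1+2s-u)$ satisfies

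$$\operatorname{Re}P>s|P|^2,\qquad|1-u|\,|P|<1,\qquad|P'|<|P|/s. \tag{16}$$

Also $sP(t)=1/4$. We replace $P$ by a Taylor polynomial at $0$ of such high degree that (16) still holds on the closed disc and $0.24\le sP(t)\le0.25$. Its coefficients are positive.

Let $B$ be the Jackson kernel written as a polynomial of degree $2m-2$:

$$B(\sin^2\vartheta)=\Big(\frac{\sin m\vartheta}{m\sin\vartheta}\Big)^4.$$

Then $B(0)=1$ and $0\le B(\lambda)\le\min\{1,(m^2\lambda)^{-2}\}$ on $[0,1]$. Define homogeneous polynomials of degrees $k$ and $k+1$ by

$$J(u,v)=(u+v)^kB\Big(\frac v{u+v}\Big),\qquad I(u,v)=\int_0^vJ(u,w)\,dw.$$

If $u,v\ge0$ and $u+v\le1$, then $0\le J\le\min\{1,(m^2v)^{-2}\}$, and therefore

$$|I|\le2/m^2,\qquad|vJ|\le1/m^2. \tag{17}$$

By homogeneity, (17) also holds at the points (13). Set

$$\varphi=uP(u)I(u,v),\qquad\psi=\varphi+2kuv+3\gamma\int_0^uw\,(1+P(w))\,dw.$$

Fix a point (13). There $\varphi_v/u=P(u)\zeta^kB(\lambda)$. Since $|1-\zeta|\le|1-u|+1-|u|\le2|1-u|$, (16) gives $|P\zeta^k-P|\le2k$. Hence

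$$\operatorname{Re}(\psi_v/u)=B\operatorname{Re}(P\zeta^k)+2k\ge B\operatorname{Re}P\ge sB|P|^2\ge s|\varphi_v/u|^2.$$

This is the second inequality in (14).

Euler's identity $uI_u=(k+1)I-vJ$ gives $\varphi_u=P\,[(k+2)I-vJ]+uP'I$. Put $\chi=\sqrt s\,|P(u)|$. By (16) and (17),

$$|\varphi_u|\le\frac{4m+5+2/s}{m^2}\,|P|\le\frac{3|P|}{m^2s}\le\gamma\chi.$$

Also $\psi_u/\zeta=\varphi_u/\zeta+2k\lambda+3\gamma(1-\lambda)(1+P)$. So the first inequality in (14) follows from

$$\gamma\chi+\gamma^2\chi^2\le2k\lambda+3\gamma(1-\lambda)(1+\chi^2).$$

This holds for $\lambda\le1/2$, because the left side is at most $\frac32\gamma(1+\chi^2)$. For $\lambda>1/2$ we have $|P|\le2$ and $\chi\le1$, so the left side is at most $2\le2k\lambda$.

Finally, $\varphi(t,0)=0$ and $s\varphi_v(t,0)=sP(t)(1-2s)^{k+1}$. From (16) and (17),

$$0\le\varphi(t,s)\le\psi(t,s)\le\frac1{2sm^2}+2ks+3\gamma\Big(1+\log\frac1{2s}\Big).$$

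As $p\to\infty$, both $ks$ and the last bound tend to $0$. Thus (15) holds for large $p$. ∎

We fix $p,s,t,\varphi,\psi$ as in Lemma 1. For a finite sequence $c=(c_0,c_1,\ldots)$ put $|c|_1=\sum|c_j|$, $\sigma_j=c_0+\cdots+c_j$, and

$$S_0(c)=0,\qquad S_{j+1}(c)=\tfrac12c_j^2+\sigma_jc_{j+1}. \tag{18}$$

In terms of the unit vectors $e_j$, this says that

$$S(c)=\tfrac12\sum_{i,j}c_ic_je_{i*j},$$

where $i*j=\max\{i,j\}$ for $i\ne j$ and $j*j=j+1$. A unit vector beyond the last coordinate is read as $0$. The operation $*$ is the Horton–Strahler rule for binary trees. Its connection with Newton's method is due to Esparza, Kiefer and Luttenberger [6].

Let $E$ be the complex space of all $y=(c,z,b)$ with $c=(c_0,\ldots,c_{p+1})$ and $z,b\in\mathbb C$. Define $H\colon E\to E$ by

$$H(y)=\big(S(c),\ \varphi(\sigma_{p-1},c_p),\ \psi(\sigma_{p-1},c_p)\big).$$

On $E$ we use the linear functionals $\sigma=\sigma_p$, $q=c_{p+1}$ and $M=\sigma+c_p/s$. A hat marks the value at a second point $\hat y$. Define symmetric bilinear forms

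$$A(y,\hat y)=\sigma\hat\sigma+\sigma\hat q+q\hat\sigma,\qquad\Gamma(y,\hat y)=M\hat b+b\hat M+2z\hat z+\tfrac1{50}\sigma\hat\sigma. \tag{19}$$

Note that $\frac12A(y,y)=S_0(c)+\cdots+S_{p+1}(c)$.

**LEMMA 2.** *For every $\delta>0$ there exist $\mu_1>0$ and a norm on $E$, with $\|e_0\|=1$ and $|c|_1\le\|y\|$, such that*

$$\|H'(y)\hat y\|+|q\hat q|\le\|y\|\,\|\hat y\|\qquad(\|y\|\le1), \tag{20}$$

$$\|H''(y^0)(y,\hat y)\|+|q\hat q|\le(1+\delta)\|y\|\,\|\hat y\|\qquad(\|y^0\|\le2), \tag{21}$$

$$|A(y,\hat y)-\mu\Gamma(y,\hat y)|+|q\hat q|\le\|y\|\,\|\hat y\|\qquad(0\le\mu\le\mu_1). \tag{22}$$

*Proof.* *Step 1: an auxiliary norm.* The map $H$ depends only on $c$. Write $H_j(c)=\partial H/\partial c_j$. Its $c$-part is $\sum_ic_ie_{i*j}$.

Let $\mathcal G$ consist of all coordinate unit vectors of $E$ and all vectors $H_j(c)$ with $j\le p$, $|c|_1=1$ and $c_{p+1}=0$. This set is compact and spans $E$. Its absolutely convex hull is therefore the closed unit ball of a norm $\|\cdot\|_*$. The $c$-part of every member of $\mathcal G$ has $|\cdot|_1$-norm at most $1$. Hence $|c|_1\le\|y\|_*$ and $\|e_j\|_*=1$.

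Let $|c|_1\le1$ and $j\le p$. If $c_{p+1}=0$, the Schwarz lemma gives $\|H_j(c)\|_*\le|c|_1$, because $H_j(0)=0$. A nonzero $c_{p+1}$ only adds $c_{p+1}e_{p+1}$ to $H_j(c)$, so this bound holds in general. Also $H_{p+1}(c)=\sigma e_{p+1}$ has norm at most $|c|_1-|q|$. Consequently,

$$\|H'(y)\hat y\|_*+|q\hat q|\le|c|_1|\hat c|_1\qquad(|c|_1\le1). \tag{23}$$

*Step 2: inequality* (22) *holds for $\|\cdot\|_*$ and all $\mu$ in some interval $[0,\mu_*]$ with $\mu_*>0$.* The left side of (22) is a seminorm in each variable. It is therefore enough to bound it by $1$ on $\mathcal G\times\mathcal G$.

The form $\Gamma$ depends only on $\Pi(y)=(\sigma,M,z,b)$ and $\Pi(\hat y)$, so we also regard it as a form on $\mathbb C^4$. Let

$$\mathcal C=\{(1,M,z,b): M\ge1,\ |z|^2\le M\operatorname{Re}b\}.$$

On $\mathcal C\times\mathcal C$ the arithmetic-geometric mean inequality gives $M\operatorname{Re}\hat b+\hat M\operatorname{Re}b\ge2|z\hat z|$. Thus $\operatorname{Re}\Gamma\ge1/50$ there.

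By its definition, $\mathcal G$ is parametrized continuously by a compact space $\Xi$, the disjoint union of finitely many points and $p+1$ spheres. Let $\Xi_\varepsilon$ be the set of parameters whose vector $y$ satisfies $|\sigma(y)+q(y)|\ge1-\varepsilon$. We claim that there are continuous maps $\rho\colon\Xi\to\mathbb C$ and $V\colon\Xi\to\mathbb C^4$ such that

$$\Pi(y)=\rho V,\qquad|\rho|\le1-|q(y)|,\qquad V\in\bigcup_{|\zeta|=1}\zeta\,\mathcal C\ \text{ on }\Xi_0. \tag{24}$$

There are three cases.

(a) For $y=e_{p+1}$ take $\rho=0$ and $V=(1,1,0,0)$. For the other coordinate vectors take $\rho=1$ and $V=\Pi(y)$. Then $V\in\mathcal C$ for $e_0,\ldots,e_{p+1}$, while the unit vectors of $z$ and $b$ have $\sigma+q=0$.

(b) Let $y=H_j(c)$ with $j<p$. Then $q(y)=0$ and $\sigma(y)=\sum c_i$. Take $\rho=1$ and $V=\Pi(y)$. On $\Xi_0$ the vector $c$ is a unimodular number $\zeta$ times a probability vector. Hence $(\sigma_{p-1}(c),c_p)$ has the form (13), and
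$$V=\zeta\,(1,M_0,\varphi_u/\zeta,\psi_u/\zeta)\quad\text{with }M_0\ge1.$$
The first inequality in (14) gives $V\in\zeta\,\mathcal C$.

(c) Let $y=H_p(c)$, and put $(u,v)=(\sigma_{p-1}(c),c_p)$. The $c$-part of $y$ is $ue_p+ve_{p+1}$, and $|u|+|v|\le1$. Take
$$\rho=u,\qquad V=(1,\,1+1/s,\,\varphi_v/u,\,\psi_v/u).$$
On $\Xi_0$ we have $|u+v|=1$, so $(u,v)$ has the form (13). The second inequality in (14) gives $V\in\mathcal C$.

This proves (24). Let $V_1$ be the first coordinate of $V$. By compactness there are $\varepsilon\in(0,1)$ and $C>0$ such that, on $\Xi_\varepsilon\times\Xi_\varepsilon$, the quotient $\omega=\Gamma(V,\hat V)/(V_1\hat V_1)$ is defined and satisfies $\operatorname{Re}\omega\ge1/100$ and $|\omega|\le C$. Since $\sigma=\rho V_1$, we have $\Gamma(y,\hat y)=\omega\sigma\hat\sigma$ there. If $0\le\mu\le1/(50C^2)$, then $|1-\mu\omega|\le1$, and so

$$|A-\mu\Gamma|+|q\hat q|\le(|\sigma|+|q|)(|\hat\sigma|+|\hat q|)\le1.$$

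For the remaining pairs we may assume, by symmetry, that $|\sigma+q|<1-\varepsilon$. Since $A=(\sigma+q)\hat\sigma+\sigma\hat q$,

$$|A|\le(1-\varepsilon)(1-|\hat q|)+(1-|q|)|\hat q|=1-|q\hat q|-\varepsilon(1-|\hat q|).$$

By (24), $|\Gamma(y,\hat y)|\le C_1(1-|\hat q|)$, where $C_1$ is the maximum of $|\Gamma(V,\hat V)|$ on $\Xi\times\Xi$. The required bound follows for $\mu\le\varepsilon/C_1$.

*Step 3: the final norm.* For $0<\theta\le1$ put

$$\|y\|=(1-\theta)|c|_1+\theta\|y\|_*.$$

Then $|c|_1\le\|y\|\le\|y\|_*$ and $\|e_0\|=1$, so (23) implies (20).

Let $C_2$ bound $\|H''(y^0)(y,\hat y)\|_*$ for $|c^0|_1\le2$ and $|c|_1,|\hat c|_1\le1$. Since $|S''(c,\hat c)|_1+|q\hat q|\le|c|_1|\hat c|_1$, the left side of (21) is at most $(1+\theta C_2)|c|_1|\hat c|_1$. We fix $\theta$ with $\theta C_2\le\delta$.

Finally let $\mu_1=\theta^2\mu_*$. For $0\le\mu\le\mu_1$ write

$$A-\mu\Gamma=(1-\theta^2)A+\theta^2(A-\theta^{-2}\mu\Gamma).$$

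By Step 2, the left side of (22) is at most

$$(1-\theta^2)|c|_1|\hat c|_1+\theta^2\|y\|_*\|\hat y\|_*\le\|y\|\,\|\hat y\|.\qquad∎$$

We now add the magnifying chain. Let $L\ge p+2$, and let $X$ consist of the points

$$x=\big(y,\ f,\ (c_j,w_j)_{j=p+2}^{L}\big),\qquad y\in E,\quad f,c_j,w_j\in\mathbb C.$$

Thus the coordinates $c_0,\ldots,c_{p+1}$ of $y$ are continued up to $c_L$. The norm of $X$ is $\|x\|=\nu_{p+1}+\cdots+\nu_L$, where

$$\nu_{p+1}=\max\{\|y\|,|f|\},\qquad\nu_j=\max\{|c_j|,|w_j|\}\quad(j\ge p+2).$$

Put $\tau_{p+1}=f$ and $\tau_j=\sigma_{j-1}+w_j$ for $j\ge p+2$. Let $x=a+G(x)$, with $G(0)=0$, be the polynomial system

$$\begin{aligned}
y&=\eta e_0+H(y),\\
f&=\eta+\tfrac12A(y,y)-\tfrac\mu2\,\Gamma(y,y),\\
c_{j+1}&=\tfrac12c_j^2+\sigma_jc_{j+1}&&(p+1\le j<L),\\
w_{j+1}&=\tfrac12c_j^2+\tau_jw_{j+1}&&(p+1\le j<L).
\end{aligned} \tag{25}$$

Clearly $\|a\|=\eta$.

**LEMMA 3.** *For every $L\ge p+2$ and $0\le\mu\le\mu_1$,*

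$$\|G'(x)\|\le\|x\|\quad(\|x\|\le1),\qquad\|G''(x)\|\le1+\delta\quad(\|x\|\le2).$$

*Proof.* Put $\bar\nu_j=\nu_{p+1}+\cdots+\nu_j$, so that $|\sigma_j|,|\tau_j|\le\bar\nu_j$ for $j\ge p+1$. Let $\|x\|\le1$. By (20) and (22),

$$\nu_{p+1}(G'(x)\hat x)\le\nu_{p+1}(x)\nu_{p+1}(\hat x)-|c_{p+1}\hat c_{p+1}|.$$

For $p+1\le j<L$, differentiating (25) gives

$$\nu_{j+1}(G'(x)\hat x)\le|c_j\hat c_j|+\bar\nu_j(x)\nu_{j+1}(\hat x)+\nu_{j+1}(x)\bar\nu_j(\hat x).$$

Add these inequalities. The two terms $|c_{p+1}\hat c_{p+1}|$ cancel, and $|c_j\hat c_j|\le\nu_j(x)\nu_j(\hat x)$ for $j\ge p+2$. Each product $\nu_i(x)\nu_j(\hat x)$ then occurs at most once, so the sum is at most $\|x\|\,\|\hat x\|$.

The same computation applies to $G''(x^0)(x,\hat x)$ with $\|x^0\|\le2$, using (21) in place of (20). It gives the bound $(1+\delta)\|x\|\,\|\hat x\|$. ∎

We can now prove the main result.

**THEOREM 1.** *For every $\delta>0$ there exist a norm on some $X=Y=\mathbb C^N$, a polynomial map $F\colon X\to X$, an open ball $D$ about $x_0=0$, and constants $\ell_0,\ell,\eta$ such that* (3), (4), (5) *and* (7) *hold,*

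$$\ell_0\le\ell\le(1+\delta)\ell_0,\qquad2\ell_0\eta<1,$$

*and no infinite sequence in $X$ starting at $x_0$ satisfies* (2). *In particular, Newton's method reaches a point where $F'$ is singular, and $h^*<1/2$.*

*Proof.* Let $F(x)=x-a-G(x)$ be given by (25), where $\eta\in[1/4,1/2]$, $\mu\in[0,\mu_1]$ and $L$ are still to be chosen. Suppose that $x_0=0,x_1,\ldots,x_{L+1}$ satisfy (12). We compute the coordinates that we need, and then choose the parameters so as to obtain a contradiction.

*Step 1: the coordinates $c_j$.* They form the closed subsystem $c=\eta e_0+S(c)$. We claim that

$$c_j(x_n)=s_j\quad(j<n),\qquad c_j(x_n)=0\quad(j\ge n). \tag{26}$$

This is true for $n=0$. Assume it for $n$. The linear system for $c(x_{n+1})$ is triangular with diagonal entries at least $1-t_n>0$, so it has exactly one solution. By (6),

$$s_{j+1}=\tfrac12s_j^2+t_{j+1}s_{j+1},$$

and substitution shows that this solution is $(s_0,\ldots,s_n,0,\ldots,0)$. This proves (26).

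*Step 2: the coordinate $f$.* The coordinates $z$ and $b$ of each iterate are determined by (12) and (26). So the $E$-part $y_n$ of $x_n$ is real, depends continuously on $\eta$, and does not depend on $\mu$ or $L$. Since $\frac12A(y,y)=\sum_{j\le p+1}S_j(c)$, equation (12) gives

$$f(x_n)=t_n+\mu\beta_n\qquad(0\le n\le p+2), \tag{27}$$

where $\beta_0=0$ and $\beta_{n+1}=\frac12\Gamma(y_n,y_n)-\Gamma(y_n,y_{n+1})$. After decreasing $\mu_1$, independently of $L$ and $\eta$, we may assume that

$$f(x_n)<1\qquad(n\le p+1). \tag{28}$$

Consider the case $\eta=1/2$. By (26), the pair $(\sigma_{p-1},c_p)$ equals $(t,0)$ at $y_p$, and $(t,s)$ at both $y_{p+1}$ and $y_{p+2}$. Therefore

$$z(y_{p+1})=s\varphi_v(t,0)=:\alpha,\qquad z(y_{p+2})=\varphi(t,s),\qquad b(y_{p+2})=\psi(t,s).$$

At both $y_{p+1}$ and $y_{p+2}$ we have $\sigma=1-s$ and $M=2-s$. The terms containing $b(y_{p+1})$ therefore cancel in $\beta_{p+2}$, and (15) gives

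$$\begin{aligned}
\beta_{p+2}&=\alpha^2-2\alpha\varphi(t,s)-(2-s)\psi(t,s)-\tfrac1{100}(1-s)^2\\
&\ge0.04-0.005-0.02-0.01>0.
\end{aligned} \tag{29}$$

Denote this positive number by $\beta$.

*Step 3: the coordinates $w_j$.* We show by induction on $n$ that $w_j(x_n)=0$ for all $j\ge n$. Assume this for $n$, and let $\max\{n,p+1\}\le j<L$. Then $c_j(x_n)=w_{j+1}(x_n)=0$, so the row of $w_{j+1}$ in (12) reads

$$(1-\tau_j(x_n))\,w_{j+1}(x_{n+1})=0.$$

If $j\ge p+2$, then $\tau_j(x_n)=t_n<1$. If $j=p+1$, then $\tau_j(x_n)<1$ by (28). This completes the induction.

Now put $T_j=\tau_j(x_{j+1})$. For $n=j+1$ the same row reads

$$(1-T_j)\,w_{j+1}(x_{j+2})=\tfrac12s_j^2\qquad(p+1\le j<L). \tag{30}$$

Since $s_j>0$, none of $T_{p+1},\ldots,T_{L-1}$ equals $1$. By (27) and (30), these numbers are given by

$$T_{p+1}=t_{p+2}+\mu\beta_{p+2},\qquad T_{j+1}=t_{j+1}+\frac{s_j^2}{2(1-T_j)}. \tag{31}$$

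*Step 4: the choice of parameters.* The real recursion (31) depends only on $(\eta,\mu)$. First let $\eta=1/2$, and write $T_j=t_{j+1}+d_js_j$. Then $1-T_j=(1-d_j)s_j$, and (31) becomes

$$d_{p+1}=\frac{\mu\beta}{s_{p+1}},\qquad d_{j+1}=\frac{d_j}{1-d_j}.$$

Thus, for $\mu>0$ and as long as the recursion is defined,

$$\frac1{d_j}=\frac{s_{p+1}}{\mu\beta}-(j-p-1). \tag{32}$$

Choose an integer $K\ge2$ so large that $\mu_0=s_{p+1}/(K\beta)<\mu_1$, and let $L=p+K+1$. At $(\eta,\mu)=(1/2,\mu_0)$, formula (32) gives $T_j<1$ for $j<L-1$, and $T_{L-1}=1$. Hence $T_{L-1}$ is defined and continuous for all nearby $(\eta,\mu)$. By (32), $T_{L-1}-1$ changes sign as $\mu$ passes through $\mu_0$ with $\eta=1/2$.

This sign change persists when $\eta$ is slightly less than $1/2$. By the intermediate value theorem we can therefore fix $\eta<1/2$ and $\mu\in(0,\mu_1)$ for which (31) gives $T_{L-1}=1$. This contradicts (30). So for these parameters no points $x_1,\ldots,x_{L+1}$ satisfy (12).

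*Step 5: the constants.* Put

$$\ell=1+\delta,\qquad\ell_0=1+\delta(R-1),\qquad D=U(0,R),$$

where $R\in(1,2)$ is so close to $1$ that $2\ell_0\eta<1$. Since $F'(0)$ is the identity, (5) holds, and Lemma 3 gives (3). It also gives (4) for $\|x\|\le1$. For $1<\|x\|<R$ it gives

$$\|G'(x)\|\le1+(1+\delta)(\|x\|-1)\le\ell_0\|x\|.$$

Finally, (7) holds because $1/\ell_0\le1<R$. ∎

**REMARK 1.** (a) The equation in Theorem 1 is not degenerate. Since $2\ell_0\eta<1$, it has a unique solution in $\overline U(0,1/\ell_0)$, the derivative is invertible there, and the modified Newton method converges to it from $x_0$.

(b) By (27) and (29), $\|x_{p+2}\|>t_{p+2}$ when $\eta=1/2$ and $\mu>0$. Formula (32) explains why the size of this excess does not matter: a relative excess $1/K$ leads to a singular derivative about $K$ steps later.

(c) The proof uses compactness, and we give no numerical values for $N$ or $1/2-h^*$. The theorem concerns the norm constructed above and the radius $1/\ell_0$ in (7). It does not assert failure for a prescribed classical norm, or when (4) is assumed on a much larger ball.

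**REMARK 2.** No such example exists for $X=\mathbb C$. We recall the elementary reason. Under (11), the Schwarz–Pick lemma for $G'$ gives

$$\Big|\frac{F''(x)}{F'(x)}\Big|\le\frac{1-|G'(x)|^2}{(1-|x|^2)(1-|G'(x)|)}\le\frac1{1-|x|}.$$

Let $0<\eta\le1/2$, and suppose that $|x_n|\le t_n$ and $|x_{n+1}-x_n|\le s_n$. For $x=x_n+\theta(x_{n+1}-x_n)$ with $0\le\theta\le1$, integration gives

$$|F'(x)/F'(x_{n+1})|\le\frac{1-t_n-\theta s_n}{1-t_{n+1}}.$$

Hence $|F''(x)/F'(x_{n+1})|\le1/(1-t_{n+1})$, and Taylor's formula yields $|x_{n+2}-x_{n+1}|\le s_{n+1}$. So $\{t_n\}$ majorizes the iteration.

## 3. Semilocal convergence without a Lipschitz constant

We now show that the loss described by Theorem 1 is small. We follow the scheme of [1], in which (4) bounds the inverse of the derivative. The Lipschitz estimate of the remainder is replaced by the next lemma, and $\|x_n\|$ is bounded directly from (12) instead of by the sum of the step lengths.

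**LEMMA 4.** *Let $G$ be holomorphic and satisfy* (11). *If $\|x\|\le r<1$ and $\|h\|\le d\le0.4(1-r)$, then*

$$\|G(x+h)-G(x)-G'(x)h\|\le\frac{d^2}{2(1-r)}\Big(1+\frac{d^2}{4(1-r)^2}\Big).$$

*Proof.* We may assume $d>0$. Let $\rho=d/(1-r)$, and let $\Lambda$ be a linear functional of norm $1$. The function

$$\omega(\zeta)=d^{-1}\Lambda\big(G'(x+\zeta h/\rho)h\big)=\sum_{j\ge0}\omega_j\zeta^j$$

is bounded by $1$ on the unit disc, so $\sum|\omega_j|^2\le1$. The value of $\Lambda$ on the remainder is

$$d\int_0^1(\omega(\rho\theta)-\omega(0))\,d\theta=d\sum_{j\ge1}\frac{\omega_j\rho^j}{j+1}.$$

By the Cauchy–Schwarz inequality and $\rho\le0.4$, its modulus is at most

$$\frac{d\rho}2\Big(1+\frac49\rho^2+\frac{\rho^4}{4(1-\rho^2)}\Big)^{1/2}\le\frac{d\rho}2\Big(1+\frac{\rho^2}2\Big)^{1/2}\le\frac{d\rho}2\Big(1+\frac{\rho^2}4\Big).\qquad∎$$

**THEOREM 2.** *Let $X,Y$ be complex Banach spaces and let $F\colon D\subseteq X\to Y$ be holomorphic. Assume* (4), (5), (7) *and*

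$$\ell_0\eta\le0.46.$$

*Then Newton's method* (2) *is well defined, stays in $\overline U(x_0,0.81/\ell_0)$, and converges to a solution $x^*$ of* (1). *This solution is the only one in $\overline U(x_0,1/\ell_0)$, and $\ell_0\|x^*-x_0\|\le1-\sqrt{1-2\ell_0\eta}$. Moreover,*

$$\|x_{n+2}-x_{n+1}\|\le15\,\ell_0\|x_{n+1}-x_n\|^2\qquad(n\ge0), \tag{33}$$

$$\|x_n-x^*\|\le\frac1{9\ell_0}\Big(\frac38\Big)^{2^{n-5}}\qquad(n\ge5). \tag{34}$$

*Proof.* We work in the normalization (11), with $\eta\le0.46$. By the Banach lemma, $\|F'(x)^{-1}\|\le1/(1-\|x\|)$ for $\|x\|<1$. Also $\|G(x)\|\le\|x\|^2/2$. Hence

$$\|x_1\|\le0.46,\qquad\|x_2-x_1\|\le\frac{\|x_1\|^2}{2\cdot0.54}\le0.196.$$

Suppose that $\|x_n\|\le r$ and $\|x_{n+1}-x_n\|\le d\le0.4(1-r)$, and let $r'$ satisfy

$$0.46+\tfrac12r^2+rd\le r'<1. \tag{35}$$

Then (12) gives $\|x_{n+1}\|\le r'$. Furthermore, $-F(x_{n+1})$ is the remainder in Lemma 4, so

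$$\|x_{n+2}-x_{n+1}\|\le\frac{d^2}{2(1-r)(1-r')}\Big(1+\frac{d^2}{4(1-r)^2}\Big). \tag{36}$$

Applying (35) and (36) repeatedly, and rounding upwards, we obtain these bounds.

| $n$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $r$ | 0.46 | 0.656 | 0.746 | 0.789 | 0.81 |
| $d$ | 0.196 | 0.107 | 0.0672 | 0.043 | 0.025 |

Every column satisfies $d\le0.4(1-r)$. For the last column, the left side of (35) is $0.8083$, and the right side of (36) with $r'=0.81$ is less than $0.009$. So the last column is valid for all $n\ge5$.

Now use (36) with the tabulated $r,r'$ and with $d=\|x_{n+1}-x_n\|$. Since $1.04/(2\cdot0.19^2)<15$, this gives (33) for $n\ge1$. The case $n=0$ was treated above. As $15\cdot0.025=3/8$, it follows that

$$\|x_{n+1}-x_n\|\le\tfrac1{15}(3/8)^{2^{n-5}}\qquad(n\ge5).$$

Summation shows that $\{x_n\}$ converges to a point $x^*$ satisfying (34). Letting $n\to\infty$ in (12) gives $F(x^*)=0$.

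The bound on $\|x^*\|$ follows from $\|x^*\|\le\eta+\|x^*\|^2/2$ and $\|x^*\|<1$. If $y^*$ is any solution with $\|y^*\|\le1$, then

$$\|x^*-y^*\|=\|G(x^*)-G(y^*)\|\le\tfrac12(\|x^*\|+\|y^*\|)\,\|x^*-y^*\|,$$

and so $y^*=x^*$. ∎

Theorems 1 and 2 together prove (10). We end with an example in which Theorem 2 applies although $\ell$ is large.

**EXAMPLE 1.** Let $X=Y=\mathbb C^2$ with the norm $|u|+|v|$. Let $x_0=0$, $D=U(0,1.01)$ and

$$F(u,v)=\Big(u-\frac{v^2}{2(1.01-u)},\ v\Big)-a.$$

Then $F'(0)$ is the identity and $\eta=\|a\|$. For $x=(u,v)\in D$,

$$\|F'(x)-F'(0)\|=\frac{|v|}{|1.01-u|}\le\|x\|.$$

So (4) and (7) hold with $\ell_0=1$. The second derivative with respect to $v$ has norm $100$ at $(1,0)$, so $\ell\ge100$ on any domain containing the closed unit ball. With these constants, (8) requires $\|a\|<0.165$, and the criterion of [5] requires $\|a\|<0.172$. Theorem 2 gives quadratic convergence whenever $\|a\|\le0.46$.
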